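# The Price of Feedback in Sketch-Based Clustering of Massive-Domain Streams

Claude

*Autonomous unpublished manuscript*

Abstract— **In sketch-based stream clustering, the sketches decide which cluster receives each record. Their contents therefore depend on their own hash functions, even when the stream is fixed in advance. Aggarwal's CSketch algorithm handles this feedback by charging every cluster for the collisions of the whole stream. For $d$ attributes, it uses about $d^2/(bf)$ counters per cluster to keep the assignment error within $b$ on clusters holding a fraction $f$ of the data. We ask whether feedback really costs this much. We consider algorithms which apply one random linear map to all clusters and score each cluster from its own sketch by a scale-invariant rule. Let $d\ge43$ and $b\le1$, with $d/b$ large and $f$ below a small constant, and let the stream length and the number of clusters be suitable polynomials in $d/b$. We prove that $\tilde\Theta(d^2/(b\max(b,f)))$ bits per cluster are necessary and sufficient for error $b$ on the large clusters and error $d/100$ on the others. For error $b$ on all clusters, the answer is $\tilde\Theta(d^2/b^2)$, with or without scale invariance. Without feedback, $\tilde O(d^{3/2}/b)$ bits suffice. The proof constructs a fixed stream on which the clustering algorithm carries out an adaptive attack against itself.**

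## I. Introduction

The guarantee of a randomized sketch assumes that its input is independent of its hash functions. The *CSketch* algorithm of Aggarwal [1] violates this assumption without the help of any adversary. It keeps a count-min sketch [2] for each cluster, with the same hash functions in all clusters, and assigns each record to the cluster with the largest estimated dot product. Thus the sketches choose their own input.

Aggarwal pointed out this difficulty, and avoided it by noting that the sum of all the tables does not depend on the assignments. The resulting bound allows all the collisions of the stream to fall in one cluster. To obtain error $b$ on a cluster with a fraction $f$ of the records, it requires tables of length about $d^2/(bf)$. If the assignments were independent of the hash functions, the factor $1/f$ would disappear, and random signs would save a further factor of $\sqrt d$.

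One might expect these losses to be artifacts of the analysis. The stream is written before the hash functions are drawn, and nobody reacts to the output. We show that both losses are real, and that changing the linear sketch does not remove them.

We consider algorithms in which the first $k$ records open the clusters, all clusters share one random linear map, and each cluster is scored from its own sketch and size. Let $d\ge43$ and $b\le1$, with $d/b$ large. For a stream length and a number of clusters polynomial in $d/b$, we prove the following. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

- Suppose that scores are unchanged when a cluster is replaced by several copies of itself, as in CSketch. Let $f$ be below a small constant. Then $\tilde\Theta(d^2/(b\max(b,f)))$ bits per cluster are necessary and sufficient for error $b$ on clusters with a fraction $f$ of the records and error $d/100$ on the rest. In particular, the table size of [1] is optimal up to logarithmic factors when $f\ge b$.
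- If error $b$ is required on every cluster, then $\tilde\Theta(d^2/b^2)$ bits per cluster are necessary and sufficient, without the scaling assumption.

The main idea is that an approximately correct clustering algorithm can be programmed by its input. A fixed stream can make the clusters act as logic gates, query the sketch, and remember the answers. The algorithm then runs a program of our choice, which searches for a cluster that its own sketch misjudges. Finally, the algorithm builds a large copy of that cluster and misjudges it.

After a discussion of related work, Section II introduces the model and proves the lower bounds. Section III gives the matching upper bounds and the comparison without feedback. Section IV concludes.

### A. Related Work

Sketches under adaptive inputs have been studied extensively [3]. Hardt and Woodruff [4] showed that an adversary who sees the answers can break linear sketches for the Euclidean norm, and Gribelyuk et al. [5] extended this to integer inputs. Cohen et al. [6] attacked the count sketch. Cohen and Stemmer [7] recently gave a norm attack with a nearly optimal number of queries. In the $\tau$-stream model of Ben-Eliezer, Onak and Silwal [8], several streams are fixed in advance and an adversary interleaves them adaptively. In all of these works, an outside party observes outputs and then chooses inputs. Our lower bounds hold without such a party, on streams with no deletions. Our search shares with [4], [7] the principle that accurate answers reveal a hidden direction of the sketch. Like [7], it measures progress towards a hidden comparator.

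Deterministic linear sketches for point queries with error $\epsilon$ need $\Omega(1/\epsilon^2)$ rows. This is due to Ganguly [9], and the argument goes back to Gluskin; see Nelson, Nguyen and Woodruff [10]. Lemma 2 adapts their idea of projecting a sparse vector onto the kernel. There the bad input is chosen after the matrix, so those bounds do not apply to a randomized sketch on a fixed stream.

Roughgarden and Wang [11] encoded computations in Lloyd's $k$-means method. That setting has many passes and exact comparisons, whereas our gates work in one pass and tolerate errors of $d/100$. Finally, He et al. [12] cluster categorical streams with deterministic lossy counting. Their summaries are not linear, and give error $b$ with $\tilde O(d^2/b)$ entries per cluster for every $f$. Hence the linearity assumption in our lower bounds cannot be dropped.

## II. Linear Sketch Clustering Model

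A *token* is a pair consisting of an attribute and a value. We identify a record $X$ with the indicator vector of its $d$ tokens. If cluster $j$ contains $m_j$ records with sum $q_j$, its *similarity* to $X$ is, as in [1],

$$D^j(X)=\langle X,q_j\rangle/m_j. \tag{1}$$

The stream has $N$ records and is independent of the randomness of the algorithm.

*Definition 1:* An *$s$-bit linear scheme* draws a random seed. The seed determines an abelian group $G$ with $|G|\le2^s$, a homomorphism $A$ from integer token vectors to $G$, and a real score $\sigma(Aq,m,X)$. The score may use fresh coins at each evaluation. The scheme is *scale-free* if, for every seed, every sum $q$ of $m$ records and every positive integer $c\le N/m$, the scores $\sigma(A(cq),cm,X)$ and $\sigma(Aq,m,X)$ have the same distribution.

We do not charge for the seed or for computation, and the scheme may depend on all the parameters. CSketch is a scale-free linear scheme, in which $G$ is the group of counter tables modulo a large enough integer. Figure 1 shows how a scheme is used. Since (1) is undefined for empty clusters, the first $k$ records open the clusters.

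```
Algorithm Cluster(Stream, NumClusters: k)
begin
  Draw the seed;
  Open one cluster with each of the first k records;
  for each later record X do
    Choose j maximizing sigma(A q_j, m_j, X), least j on ties;
    Add A X to the sketch A q_j, and add 1 to m_j;
end
```

Fig. 1. Clustering with a linear scheme

*Definition 2:* The *shortfall* of assigning $X$ to cluster $j$ is $\max_iD^i(X)-D^j(X)$. A shortfall above $d/100$ is a *gross error*. A run is *$(f,b)$-accurate* if it has no gross error, and the shortfall is at most $b$ whenever the chosen cluster holds at least a fraction $f$ of the earlier records.

This adapts the $(f,b)$-significant errors of [1] in two ways. We measure gaps in true similarity, since a general score has no fixed scale. We also place a mild requirement on small clusters. Without one, always choosing the smallest cluster would be accurate when $k>1/f$. Section III shows that CSketch meets this requirement with $O(\log N)$ extra counters.

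Throughout this section, $d\ge43$, $0<b\le1$, and $d/b$ exceeds a sufficiently large absolute constant. "Polynomial" means at most $(d/b)^{O(1)}$. We put

$$\kappa=\lfloor d/43\rfloor>d/100,\qquad p=2\kappa\ge d/43,\qquad \Lambda=\ln(d/b).$$

### A. Simulation of Adaptive Queries

Reserve $p$ of the attributes. A *payload* gives each of them a value in $\{0,\dots,M\}$, where $M$ is chosen later. Fix *candidate* payloads $P_1,\dots,P_\ell$, a *query* payload $Q$, and an integer $m$ with $100\le m\le\ell$.

A *test circuit* is a sequence of Boolean wires which ends with a test. Each wire is the constant 0, the NAND of two earlier wires, or a *test*. A test reads $\ell$ distinct earlier NAND wires, called its *selectors*, which feed nothing else. It selects $P_j$ when its $j$th selector is 0. We require that exactly $m-1$ candidates are selected, whatever the earlier tests have answered.

The sum $z$ of the selected candidates is the *load* of the test, and $\langle z,Q\rangle/m$ is its *level*. The test answers *high* (value 0) or *low* (value 1). The answer is *bad* if it is high at a level below $p/2-b$, or low at a level above $p/2+b$. Given $A$ and a function $\pi:G\to[0,1]$, the *$\pi$-evaluation* of the circuit lets each test answer high with probability $\pi(Az)$, conditionally on the past.

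*Lemma 1:* For every test circuit with $R$ wires there are two distributions of streams, *plain* and *magnified*. They have $k=O(R)$ clusters, length $N=O(R^2)$ and domain size $M+O(N^2)$. For either distribution, every linear scheme and every seed, there is a function $\pi$ with the following property. Let $\rho$ be the probability that the last answer of the $\pi$-evaluation is bad. Then, with probability at least $\rho-0.01$:

1. on the plain stream, some shortfall exceeds $b$;
2. on the magnified stream, if the scheme is scale-free and $f\le m/(11000\,\ell)$, the run is not $(f,b)$-accurate.

*Proof:* **The plain stream.** We write a record as five fields,

$$(\text{key},\ \text{tag},\ \text{mark},\ \text{signal},\ \text{payload}),$$

which occupy $5\kappa$, $4\kappa$, $16\kappa$, $16\kappa$ and $2\kappa$ attributes. The remaining attributes always have value 0. They add a constant to all similarities, which we ignore.

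A *name* is a value which fills a whole field. Names are drawn independently and uniformly from $(50N)^2$ values larger than $M$. There are at most $5N$ names, so they are distinct with probability at least 0.99. A dot stands for a new name. Copies of a record are identical, dots included.

Each wire $g$ has names $a_g,a'_g,t_g,x_g,u_g$ and a *strength* $L_g=100$. It has a cluster $W_g$ opened by $(a_g,\cdot,\cdot,\cdot,\cdot)$ and a cluster $Z_g$ opened by $(a'_g,\cdot,\cdot,\cdot,\cdot)$. A test also has a cluster $T_g$, opened before $W_g$ by $(\cdot,t_g,\cdot,\cdot,\cdot)$. After all the opening records, we process the wires in order. The records for wire $g$, and their intended destinations, are as follows.

1. Send $100L_g$ copies of the opening record of $Z_g$, intended for $Z_g$.
2. If $g$ is a NAND, send $(a_g,\cdot,x_g,u_i,\cdot)$ for each input $i$. It is intended for $W_i$ if $i$ has value 1, and for $W_g$ otherwise.
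3. If $g$ is a test, send $(\cdot,t_g,\cdot,u_i,P_j)$ for each $j$, where $i$ is the $j$th selector. It is intended for $W_i$ if $i$ has value 1, and for $T_g$ otherwise. Then send the *probe* $(a_g,t_g,x_g,\cdot,Q)$. It is intended for the winner of the score comparison between $T_g$ and $W_g$. The answer is high if $T_g$ wins.
4. Send $L_g$ copies of $(a'_g,\cdot,x_g,u_g,\cdot)$. They are intended for $W_g$ if $g$ has value 1, and for $Z_g$ otherwise.

The stream ends with the last probe. Only the destinations depend on the wire values; the records themselves do not. The length is $N_0=O(R)$.

**The magnified stream.** Let $c=N_0$, and let $g$ be the last test. Give its selectors strength $100c$. Before its step 3, send $c-1$ copies of the opening record of $T_g$ and $cm-1$ copies of that of $W_g$, each intended for its own cluster. In that step, send each record other than the probe $c$ times. When the last probe arrives, both $T_g$ and $W_g$ are intended to hold $cm$ records. The total length is at most

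$$N_0+10101\,\ell c+c+cm\le11000\,\ell c. \tag{2}$$

**The ideal run.** In the ideal run, every record goes to its intended destination. It uses the same scoring coins as the real run. A test compares $\sigma(A(z+\nu),m,X)$ with $\sigma(AX_0,1,X)$. Here $X$ is the probe, $X_0$ is the opening record of $W_g$, and $\nu$ is everything in $T_g$ other than the load.

The names in $(\nu,X_0,X)$ take part in the comparison of no other test. They are therefore independent of the earlier answers. Exactly $m-1$ candidates are selected, so the conditional law of $(\nu,X_0,X)$ is the same for every test and every selection. Hence the probability of a high answer is a fixed function $\pi(Az)$. For a scale-free scheme, this also holds for the magnified test. The ideal run is thus a $\pi$-evaluation.

**The real run.** Assume that the names are distinct and that no gross error occurs. We show by induction that the real run is the ideal run. Adding a record to a cluster cannot lower the similarity between them. It therefore suffices to check the first of several consecutive copies.

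Between wires, the ideal run has the following properties for each completed wire $i$.

- If $i$ has value 1, then $u_i$ occurs only in $W_i$. This cluster has at least $L_i$ records, and all but at most three carry $u_i$.
- If $i$ has value 0, then $u_i$ has relative frequency at most 0.02 in every cluster. In $Z_i$ this follows from step 1, and in a cluster $T_g$ from $m\ge100$. A cluster $W_g$ receives $u_i$ at most twice, and then receives at least 100 records in step 4.

Measure similarity in units of $\kappa$, and consider a record sent for wire $g$. Call a cluster a *bystander* unless it belongs to $g$, or it is $W_i$ where the record carries $u_i$ and $i$ has value 1. The records of wire $g$ form at most a fraction 0.02 of any cluster of an earlier wire. Together with the properties above, this shows that each name of the record has frequency at most 0.02 in each bystander. A bystander therefore has similarity at most $41\cdot0.02+2<3$.

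A copy of an opening record has similarity 43 to its own cluster and 0 to the others. The remaining cases are listed below. Every cluster not shown has similarity below 3.

| Record | Intended cluster | Competitor |
|---|---|---|
| Step 2, input 1 | $W_i$: above 15 | $W_g$: at most $5+8$ |
| Step 2, input 0 | $W_g$: at least 5 | none |
| Step 3, selector 1 | $W_i$: above 15 | $T_g$: at most 6 |
| Step 3, selector 0 | $T_g$: at least 4 | none |
| Probe | $W_g$: 5, or $T_g$: $4+\text{level}/\kappa$ | none |
| Step 4, value 1 | $W_g$: at least 8 | $Z_g$: 5 |
| Step 4, value 0 | $Z_g$: 5 | none |

For step 4, note that $g$ has value 1 exactly when $W_g$ has received the mark $x_g$. In that case the mark has frequency at least $1/2$ in $W_g$.

Any destination outside the middle column has shortfall above $\kappa>d/100$, and would be a gross error. In particular, a probe goes to $T_g$ or $W_g$, and hence to the winner of their comparison. This completes the induction.

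Since $\kappa=p/2$, a bad answer is an assignment with shortfall above $b$. In the magnified stream, (2) shows that the cluster chosen for the last probe holds at least a fraction $f$ of the records. Finally, a gross error itself gives both conclusions, because $d/100\ge b$. ■

### B. A Direction Hidden from the Sketch

We next find a change to a cluster which alters its similarity to $Q$ but leaves its sketch unchanged. The change must use payloads fixed before the seed is drawn. It must also use few copies of each, since every candidate lengthens the stream whether or not it is selected. This is where $f$ enters the bound.

*Lemma 2:* Let $M\ge4$ be a power of two with $M\le p/(7680b)^2$, and let $s\le pM/200$. There are polynomially bounded positive integers $n,S,H$ with $S\ge2n$ and

$$nH/S=O\big(b\sqrt{M\Lambda/p}+bM\Lambda^2/p\big), \tag{3}$$

and random payloads $Y_1,\dots,Y_n,Q$ with values in $\{1,\dots,M\}$, such that the following holds. For every homomorphism $A$ into a group of order at most $2^s$, with probability at least 0.97 there is $y\in\mathbb Z^n$ with

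$$\sum_iy_i=0,\quad A\Big(\sum_iy_iY_i\Big)=0,\quad \|y\|_1\le \frac S2,\quad \|y\|_\infty\le H,\quad \sum_iy_i\langle Y_i,Q\rangle\ge240\,bS. \tag{4}$$

*Proof:* **The payloads.** Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(M,p)$ elements. Fix distinct $\theta_1,\dots,\theta_p\in\mathbb F$ and a map $\chi:\mathbb F\to\{1,\dots,M\}$ with fibers of equal size. Draw $\zeta_1,\dots,\zeta_p\in\mathbb F$ independently and uniformly. For each $(\alpha,\beta)\in\mathbb F^2$, take the payload whose $r$th value is $\chi(\alpha\theta_r+\beta+\zeta_r)$. These are the $n=|\mathbb F|^2$ payloads $Y_i$. Each is uniformly distributed on $\{1,\dots,M\}^p$. Let $Q$ be uniform and independent of them.

Each token lies in exactly $n/M$ of the $Y_i$. Each pair of tokens on different attributes lies in exactly $n/M^2$. Let $V_0\subset\mathbb R^{pM}$ consist of the token vectors which sum to zero on every attribute. Counting gives

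$$\sum_i\langle Y_i,\omega\rangle=0,\qquad \sum_i\langle Y_i,\omega\rangle Y_i=\frac nM\,\omega\qquad(\omega\in V_0). \tag{5}$$

**The kernel.** The vectors $e_{r,x}-e_{r,M}$ with $x<M$ form a basis of $V_0$. Call a combination of them *short* if its coefficients are in $\{-1,0,1\}$. Let $V$ be the real span of the short combinations in $\ker A$.

Choose basis vectors whose images form a basis of $V_0/V$. Their subset sums have distinct sketches, since otherwise a nontrivial combination of them would lie in $V$. Hence $\dim V_0-\dim V\le s$.

The space $V$ has a basis of at most $pM$ short kernel vectors, each of $\ell_1$ norm at most $2pM$. By rounding coefficients, every point of $V$ is within $\ell_1$ distance $(pM)^2$ of an integer vector in $V\cap\ker A$.

**The projection of the query.** Let $\Pi_0$ and $\Pi$ be the orthogonal projections onto $V_0$ and $V$. We have $\langle Q,\Pi_0Q\rangle=p(1-1/M)\ge3p/4$. The mean of $Q$ is orthogonal to $V_0$ and its covariance is $\Pi_0/M$. Thus $E\langle Q,(\Pi_0-\Pi)Q\rangle\le s/M\le p/200$. By Markov's inequality, with probability at least 0.98,

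$$\langle Q,\Pi Q\rangle\ge p/2. \tag{6}$$

For a uniform payload $Y$ and a fixed $x\in V_0$, the product $\langle Y,x\rangle$ is a sum of $p$ independent centered terms. They are bounded by $\|x\|_\infty$ and have total variance $\|x\|_2^2/M$. Bernstein's inequality gives, except with probability $2e^{-t}$,

$$|\langle Y,x\rangle|\le\|x\|_2\sqrt{2t/M}+t\|x\|_\infty.$$

Take $t=\ln(400\,npM)=O(\Lambda)$. Apply this first to each $Y_i$ and each row of $\Pi$, obtaining $\|\Pi Y_i\|_\infty\le2t$. Then condition on the $Y_i$, and apply it to $Q$ and each $x=\Pi Y_i$. Except with total probability $2n(pM+1)e^{-t}\le0.01$,

$$|\langle Y_i,\Pi Q\rangle|\le\Gamma:=\sqrt{2tp/M}+2t^2\qquad\text{for all }i. \tag{7}$$

**The vector.** Assume (6) and (7), and put $\tau=4(pM)^2$. Choose an integer vector $\omega\in V\cap\ker A$ with $\|\omega-\tau\Pi Q\|_1\le\tau/4$. Then $\langle Q,\omega\rangle\ge\tau p/4$ and $\|\omega\|_2\le2\tau\sqrt p$. Define

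$$y_i=\langle Y_i,\omega\rangle,\qquad H=\lceil2\tau\Gamma\rceil,\qquad S=\Big\lfloor\frac{n\tau p}{960\,bM}\Big\rfloor.$$

The first, second and last conditions of (4) follow from (5), and the fourth from (7). The bound on $M$ gives

$$S\ge \frac{n\tau p}{1920\,bM}\ge4n\tau\sqrt{p/M}\ge2n.$$

By (5), $\|y\|_2^2=(n/M)\|\omega\|_2^2$. Hence $\|y\|_1\le\sqrt n\,\|y\|_2\le2n\tau\sqrt{p/M}\le S/2$. Finally, $nH/S=O(\Gamma bM/p)$, which is (3). ■

### C. The Search for a Misjudged Cluster

The circuit does not know $y$, and it can select only nonnegative numbers of candidates. It will therefore learn a nonnegative supply of payloads with which it can move as effectively as $y$ does. Put

$$J=\lceil4pS^2/b\rceil,\qquad m=24JS.$$

The candidates are $6JH$ copies of each $Y_i$, $m$ copies of $Q$, and $m$ copies of the payload whose values are all 0. Thus

$$\ell/m=2+nH/(4S). \tag{8}$$

*Lemma 3:* There is a randomized test circuit of polynomial size with the following property. For every $A$ which admits a vector $y$ satisfying (4), and every $\pi$, the last answer of the $\pi$-evaluation is bad with probability at least 0.48.

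*Proof:* **Readings.** Define

$$\Omega=\{v\in\mathbb Z^n:\ 0\le v_i\le6JH,\ \|v\|_1\le m/4\},\qquad \lambda(v)=\frac1m\sum_iv_i\langle Y_i,Q\rangle.$$

For $v\in\Omega$ and an integer $0\le j\le2m/3$, the *setting* $(v,j)$ selects $v_i$ copies of each $Y_i$ and $j$ copies of $Q$. It pads the selection to size $m-1$ with the payload of zeros. Its level is $\lambda(v)+jp/m$.

To *read* $v$, we test each setting $(v,j)$ the same odd number of times and take its majority answer. A setting is *flagged* if its majority answer is bad. Let $j^*$ be the least $j$ with a high majority, or $2m/3$ if there is none. The reading is

$$\lambda(v)+j^*p/m-p/2\ \in[-p,p].$$

Readings have two properties.

First, if no setting is flagged, the reading lies in $[-2b,2b]$. Indeed, the level is at most $p/4$ at $j=0$ and at least $2p/3$ at $j=2m/3$. Since $b<p/6$, these settings have low and high majorities, respectively. The level at $j^*$ is then at least $p/2-b$, the level at $j^*-1$ is at most $p/2+b$, and $p/m\le b$.

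Second, suppose that $v,v+y\in\Omega$. By (4), the loads of $(v,j)$ and $(v+y,j)$ have the same sketch, so $j^*$ has the same law for both. The expected reading at $v+y$ therefore exceeds that at $v$ by $\lambda(y)\ge10b/J$.

**Smoothing.** Let $\phi(v)$ be the expected reading, extended by zero outside $\Omega$. Put

$$F(\mu)=E\,\phi(\mu+\xi+\xi'),$$

where $\xi,\xi'$ are independent and uniform on $\{0,\dots,J-1\}^n$. Write $\Delta_iF(\mu)=F(\mu+e_i)-F(\mu)$. Telescoping over $\xi$, and then over $\xi'$, gives

$$|\Delta_iF|\le2p/J,\qquad|\Delta_i\Delta_{i'}F|\le4p/J^2.$$

We estimate $F(\mu)$ by averaging independent readings at points $\mu+\xi+\xi'$. Call an estimate *good* if its error is at most $b/(2JS)$. Let $\nabla$ be the estimate of $(\Delta_iF(\mu))_i$ formed from good estimates at $\mu,\mu+e_1,\dots,\mu+e_n$. For an integer vector $x$ with $\|x\|_1\le S$, walking from $\mu$ to $\mu+x$ in unit steps shows that

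$$|F(\mu+x)-F(\mu)-\langle\nabla,x\rangle|\le\frac{4pS^2}{J^2}+\frac bJ\le\frac{2b}J. \tag{9}$$

**The procedure.** Absolute values, signs, ceilings and products of vectors are taken coordinatewise. Let

$$\mathcal K=\{\gamma\in[0,H]^n:\|\gamma\|_1\le S/2\},$$

so that $|y|\in\mathcal K$. Let $\eta$ be the largest power of two not above $b/(9np^2)$. Let $\epsilon$ be the largest power of two not above $\eta b/(6S)$. The procedure is given in Figure 2.

```
Algorithm Search
begin
  gamma := 0;
  repeat ceil(S^2 / (eta b)) times
    beta := ceil(gamma);   mu_0 := J (1 + beta);
    for t = 0, ..., J-1 do
      Estimate the difference vector grad_t of F at mu_t;
      mu_{t+1} := mu_t + beta * sign(grad_t);
    Estimate F(mu_J);
    psi := |grad_0| + ... + |grad_{J-1}|;
    gamma := Euclidean projection of gamma + eta psi onto K,
             rounded down to multiples of epsilon;
  Test the first flagged setting once more (any setting if none);
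end
```

Fig. 2. The search executed by the clusters

We always have $\|\beta\|_\infty\le H$ and $\|\beta\|_1\le S/2+n\le S$. Coordinate $i$ of each $\mu_t$ lies in $[J,J+2J\beta_i]$. After adding $\xi+\xi'$ and any of $0,e_1,\dots,e_n,y$, it lies in $[0,4J+2J\beta_i]$. The coordinates then sum to at most $4Jn+2JS\le m/4$. All these points are therefore in $\Omega$. Hence every test is legal, and

$$F(\mu_t+y)-F(\mu_t)=\lambda(y)\ge10b/J. \tag{10}$$

By Hoeffding's inequality and a union bound, polynomially many readings per estimate make all estimates good with probability at least 0.99. Having fixed that number, we use $O(\Lambda)$ tests per majority. With probability at least 0.99, every setting that is ever flagged then has probability at least 0.49 of giving a bad answer.

**Some setting is flagged.** Suppose that all estimates are good and nothing is flagged. All estimates then lie in $[-2b,2b]$. In any round, summing (9) over the $J$ steps gives

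$$\langle\psi,\gamma\rangle\le\langle\psi,\beta\rangle\le F(\mu_J)-F(\mu_0)+2b\le7b.$$

On the other hand, (9) and (10) give

$$\langle\psi,|y|\rangle\ge\sum_t\langle\nabla_t,y\rangle\ge10b-2b=8b.$$

Also $\|\psi\|_\infty\le3p$. We now use the usual potential for projected gradient steps [13]. Adding $\eta\psi$ to $\gamma$ changes its squared distance to $|y|$ by at most

$$-2\eta b+9np^2\eta^2\le-\eta b.$$

Projection onto $\mathcal K$ does not increase this quantity. Rounding down stays in $\mathcal K$ and adds at most $2\epsilon S+n\epsilon^2\le\eta b/2$. Each round thus lowers the squared distance by at least $\eta b/2$. It starts at no more than $S^2/4$, so it would end negative, which is impossible.

With probability at least 0.98, therefore, the last test uses a setting whose answer is bad with probability at least 0.49. The product exceeds 0.48.

**The circuit.** The procedure performs a fixed polynomial number of tests. Between them it does polynomial-time rational arithmetic; the projection onto $\mathcal K$ is computed by sorting, and the rounding keeps $\gamma$ short. It can therefore be written as a test circuit of polynomial size. Its coins and the numbers $\langle Y_i,Q\rangle$ are supplied by connections to constant wires, so they do not affect the size. ■

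### D. The Lower Bounds

The three lemmas can now be combined. Recall that $d\ge43$, $0<b\le1$, and $d/b$ is sufficiently large.

*Theorem 1:* There are absolute constants $c_0,f_0>0$ such that the following holds for $0<f\le f_0$. There is a distribution of streams, with $k$, $N$ and the domain size polynomial in $d/b$, on which every scale-free linear scheme with

$$s\le\frac{c_0\,d^2}{b\,\max(b,f)\,\ln^2(d/b)} \tag{11}$$

fails to be $(f,b)$-accurate with probability at least $2/5$.

*Proof:* Let $c_1\le7680^{-2}$ be a small constant. Let $M$ be the largest power of two not above $c_1p/(b\max(b,f)\Lambda^2)$. Then $4\le M\le p/(7680b)^2$, since $d/b$ is large. For small enough $c_0$, (11) implies $s\le pM/200$.

By (3) and (8), $\ell/m\le C(1+c_1/f)$ for an absolute constant $C$ independent of $c_1$. Taking $c_1,f_0\le1/(22000\,C)$ gives $f\le m/(11000\,\ell)$.

Draw the payloads of Lemma 2, the circuit of Lemma 3, and the magnified stream of Lemma 1. None of these depends on the scheme. For every seed, the run is inaccurate with probability at least $0.97\cdot0.48-0.01>2/5$. ■

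Scale invariance was used only to enlarge the last test. It is not needed when small clusters must also be treated accurately.

*Theorem 2:* There is an absolute constant $c_0>0$ and a distribution of streams, with $k$, $N$ and the domain size polynomial in $d/b$, such that every linear scheme with $s\le c_0d^2/b^2$ makes an assignment with shortfall above $b$ with probability at least $2/5$.

*Proof:* Let $M$ be the largest power of two not above $p/(7680b)^2$. Then $M\ge4$ and $pM/200=\Omega(d^2/b^2)$. Apply Lemmas 2 and 3, followed by the plain version of Lemma 1. ■

By averaging, each scheme covered by these theorems has a single fixed stream on which it fails with probability at least $2/5$ over its own randomness.

## III. Matching Upper Bounds

The upper bounds combine the argument of [1] with random projection.

*Theorem 3:* Let $0<b\le\min(1,d/100)$ and $0\le f\le1$. There is a scale-free linear scheme with

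$$s=O\Big(\frac{d^2\log^2(Nd)}{b\max(b,f)}\Big)$$

which is $(f,b)$-accurate with probability at least 0.99 on every fixed stream of length $N$.

*Proof:* Counters need $O(\log(Nd))$ bits each. Let $A$ be a random sign matrix with $r=O(\delta^{-2}\log N)$ rows. By the Johnson–Lindenstrauss lemma for sign matrices [14], with probability at least 0.995,

$$|\langle AX,AY\rangle/r-\langle X,Y\rangle|\le\delta d$$

for all pairs of records in the stream. Averaging over $Y$ shows that $\langle AX,Aq_j\rangle/(rm_j)$ is within $\delta d$ of $D^j(X)$, however the clusters were formed. When $f\le b$, take $\delta=b/(2d)$.

When $f>b$, use CSketch with $\lceil\ln(200N)\rceil$ independent rows of length $h=\lceil3d^2/(bf)\rceil$. Suppose that $X$ arrives after $t$ records. In one row, count the collisions between tokens of $X$ and earlier occurrences of different tokens. This count does not depend on the assignments, and has expectation at most $td^2/h\le bft/3$. By Markov's inequality and a union bound, with probability at least 0.995 every record has a row with at most $bft$ collisions. The CSketch estimate then lies in $[D^j(X),D^j(X)+bft/m_j]$ for all $j$.

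Also keep a sign sketch with $\delta=1/200$, and add $d/200$ to its estimate. Use the smaller of the two estimates as the score. It never underestimates. It overestimates by at most $d/100$ on every cluster, and by at most $b$ when $m_j\ge ft$. The shortfall is at most the overestimate of the chosen cluster, which proves the theorem. ■

To isolate the effect of feedback, we record what the count sketch [15] achieves in its absence. The symmetry argument is standard; see [16].

*Observation 1:* If the assignments are fixed before the seed is drawn, a scale-free linear scheme with $\tilde O(d^{3/2}/b)$ bits per cluster estimates all similarities within $b/2$ with probability at least 0.99.

*Proof:* Give each attribute an independent, fully random count sketch with an odd number $O(\log(Nd))$ of rows of length $h$. By Markov's inequality, each row estimates a given relative frequency within $4/h$ with probability at least $3/4$. With high probability, every required median is therefore within $4/h$. The $d$ errors in one similarity are independent. They are also symmetric, since reversing the signs of the queried value negates its error. Hoeffding's inequality, applied to the errors truncated at $4/h$, bounds all the sums by $O(\sqrt{d\log N}/h)$. It suffices to take $h=\Theta(\sqrt{d\log N}/b)$. ■

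*Observation 2:* In the setting of Theorem 1, feedback multiplies the space needed by at least $\sqrt d/\max(b,f)$, up to logarithmic factors. The table size of [1] is optimal up to such factors for $b\le f\le f_0$. Below $f=b$, the requirement stops growing.

## IV. Conclusions and Summary

We have determined, up to logarithmic factors, the space needed to cluster a fixed stream with a shared linear sketch and scale-free scores, for the accuracy requirement and parameter range of Section II. The dependence noticed in [1] has a real cost, because the clustering loop can run an adaptive attack on its own sketch. Fixing the input of a system in advance does not make the input of its sketches non-adaptive.

The results concern the worst case. The hard streams are highly structured and use a large polynomial number of clusters, so they are consistent with the good experimental behavior reported in [1]. We leave open the space needed with a constant number of clusters, with independent hash functions for each cluster, and, for $f>0$, with scores that are not scale-free.

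## References

[1] C. C. Aggarwal, "A Framework for Clustering Massive-Domain Data Streams," in *ICDE Conference*, 2009.

[2] G. Cormode and S. Muthukrishnan, "An Improved Data Stream Summary: The Count-Min Sketch and its Applications," in *Journal of Algorithms*, 55(1), 2005.

[3] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev, "A Framework for Adversarially Robust Streaming Algorithms," in *ACM PODS Conference*, 2020.

[4] M. Hardt and D. P. Woodruff, "How Robust are Linear Sketches to Adaptive Inputs?" in *ACM Symposium on Theory of Computing*, 2013.

[5] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou, "Lifting Linear Sketches: Optimal Lower Bounds and Adversarial Robustness," in *ACM Symposium on Theory of Computing*, 2025.

[6] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, M. Shechner, and U. Stemmer, "On the Robustness of CountSketch to Adaptive Inputs," in *ICML Conference*, 2022.

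[7] E. Cohen and U. Stemmer, "No Escape from the Quadratic Barrier: Adaptive Attacks on Linear $\ell_2$ Sketches," arXiv:2610.25008, 2026.

[8] O. Ben-Eliezer, K. Onak, and S. Silwal, "Robust Streaming Against Low-Memory Adversaries," arXiv:2511.01769, 2025.

[9] S. Ganguly, "Lower Bounds on Frequency Estimation of Data Streams," in *Computer Science Symposium in Russia*, 2008.

[10] J. Nelson, H. L. Nguyen, and D. P. Woodruff, "On Deterministic Sketching and Streaming for Sparse Recovery and Norm Estimation," arXiv:1206.5725, 2012.

[11] T. Roughgarden and J. R. Wang, "The Complexity of the k-means Method," in *European Symposium on Algorithms*, 2016.

[12] Z. He, X. Xu, S. Deng, and J. Z. Huang, "Clustering Categorical Data Streams," arXiv:cs/0412058, 2004.

[13] M. Zinkevich, "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," in *ICML Conference*, 2003.

[14] D. Achlioptas, "Database-Friendly Random Projections: Johnson–Lindenstrauss with Binary Coins," in *Journal of Computer and System Sciences*, 66(4), 2003.

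[15] M. Charikar, K. Chen, and M. Farach-Colton, "Finding Frequent Items in Data Streams," in *ICALP Conference*, 2002.

[16] G. T. Minton and E. Price, "Improved Concentration Bounds for Count-Sketch," in *ACM-SIAM Symposium on Discrete Algorithms*, 2014.
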